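\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\tr}{tr}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\allowdisplaybreaks

\title{User-Byzantine Alliance: What Is the Capacity of One-Round Quantum Symmetric PIR When the User Cheats Too?}
\author{Claude}
\date{Autonomous unpublished manuscript}

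\begin{document}
\maketitle
\vspace*{-1.5cm}

\begin{abstract}
We study one-round symmetric private information retrieval (SPIR) of one of $K\geq2$ messages from $N$ servers with $X$-secure storage, $T\geq1$ colluding servers, $B\geq1$ Byzantine servers, $U$ unresponsive servers, and a static or dynamic eavesdropper on $E$ links. Earlier schemes for this model protect the undesired messages only if the user forms its queries honestly. Here the user may send arbitrary queries, and the Byzantine servers may give it everything they hold. It must still learn about at most one message. Queries are classical, answers have fixed length, and storage and upload are not charged.

Let $M=\max\{T,E+B\}$ for a dynamic eavesdropper, $M=\max\{T,E+B-1\}$ for a static one, and $M=T$ if $E=0$. Let $m=M+5B+2U$ and $\ell=\lceil(N-m)/2\rceil$. We prove that the zero-error capacity is zero if $N\leq m$. If $N>m$ and $2X+M<N+B$, then for every $K\geq 2$ it is exactly $\ell/(m+2\ell-1)$ with classical answers, and exactly twice that with entangled servers and quantum answers. With vanishing error, the same statements hold with $3B$ in place of $5B$. For larger $X$, we determine the capacities to within $2/K$. The optimal scheme needs no communication between the servers and no non-colluding majority. It decodes with a matrix that is hidden from the servers, and its queries are built from locally acyclic hypergraphs.
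\end{abstract}

\section{Introduction}

\subsection{Problem Introduction and Our Contributions}
In quantum private information retrieval \cite{qpir,qtpir}, a user sends classical queries to $N$ entangled servers and recovers one of $K$ classical messages from their quantum answers, without revealing which one. Retrieval is \emph{symmetric} if the other messages stay hidden from the user. Nomeir, Aytekin and Ulukus \cite{source} observed that Byzantine servers endanger more than correctness in this setting: they can pass undesired messages to the user, and relay queries to an eavesdropper. They gave achievable rates for a model that combines these threats with secure storage, collusion and unresponsive servers.

That model lets the Byzantine servers conspire on behalf of the user, yet trusts the user to follow the protocol. The schemes rely on this trust. Their queries are secret shares of a unit vector $\bm e_\theta$, and a user who shares $\bm e_1+\bm e_2$ instead receives $W_1+W_2$. In this paper, we let the user join the alliance. It may send any queries, and it sees the entire contents of the Byzantine servers. We require that it learn about at most one message, as in the original definition of SPIR \cite{gikm}.

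We determine the one-round capacity of this problem, with fixed-length answers, for $B\geq1$ and $T\geq1$. The result covers classical and quantum answers, zero and vanishing error, and static and dynamic eavesdroppers. It is exact for every $K\geq2$ when $2X+M<N+B$, with $M$ as in the abstract, and exact as $K\to\infty$ otherwise. In this sense, entanglement doubles the capacity throughout the parameter range. We are not aware of an earlier capacity result, classical or quantum, for a cheating user with Byzantine allies.

The converse comes from a user who asks two halves of the servers for different messages. Matching it is the main work, because the servers cannot compare their queries and the bound leaves no download to spend on checking them. Our scheme does not check them. Each query carries a label, and the label determines which additive pieces of the messages the server is willing to use. No choice of labels reaches all the pieces of two messages. The user then tells each server which linear combination of the permitted pieces to send. Symmetric privacy is immediate, and the problem becomes one of choosing coefficients that achieve the optimal rate without revealing the desired index. We solve it by giving each valid tuple of labels its own generic decoding matrix, and by making the valid tuples overlap locally like a tree.

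\subsection{Related Work}
Private information retrieval (PIR) originates in \cite{chor}, and its capacity was found in \cite{cpir}. For a user who follows the protocol, the capacity of SPIR was found in \cite{cspir}, and was extended to colluding servers, eavesdroppers and corrupted answers in \cite{ws}. Byzantine PIR was solved in \cite{banawan}. In \cite{wss}, it was shown that allowing a small error probability can lower the cost of corrupted answers. The asymptotic capacity with $X$-secure storage is $1-\frac{X+T}{N}$ \cite{csa}, and our converse for large $X$ adapts the argument given there.

Quantum schemes based on the $N$-sum box \cite{nsumbox} or on CSS codes were developed for eavesdroppers in \cite{qeaves}, for Byzantine servers in \cite{qbyz}, and for unresponsive and Byzantine servers in \cite{lujafar}. The closest works are \cite{source} and its sequel \cite{bspir}. The sequel lets the Byzantine servers pool everything, as we do. It finds the classical asymptotic capacity $1-\frac{4B}{N}$ when they are the only threat, and raises the achievable quantum rates of \cite{source}. Both assume honest queries.

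Cheating users have a longer history in cryptography. In \cite{gikm}, they are handled by conditional disclosure of secrets, a tool that has constant overhead per party for long secrets \cite{aa}. Secret-shared storage and a user who colludes with servers appear in distributed oblivious transfer \cite{np,blundo}. Attacks by a cheating receiver and validation of its input are studied in \cite{ghodosi,benarie}. Deliberate leakage from malicious parties to curious ones is formalized in \cite{faf}. These works do not determine the optimal download rate of the problem considered here.

Our construction borrows several ideas. The storage is the replicated secret sharing of \cite{isn}. The labels come from Otto's hypergraph covers \cite{otto}. We split them into indistinguishable classes by Tverberg's theorem, much as \cite{klv} does to construct quantum codes. The closure argument that produces consistent local distributions is modeled on Sherali--Adams lower bounds, e.g., \cite{bgmt}.

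\section{Problem Formulation}
There are $N$ servers and $K\geq2$ independent, uniformly distributed messages $W_1,\ldots,W_K$ of $L>0$ bits each. Throughout, $T,B\geq1$ and $X,U,E\geq0$. A trusted dealer encodes the messages into classical storage $S_1,\ldots,S_N$, which includes any masking randomness. The servers also share a finite-dimensional state on $\cA_1^{[0]}\cdots\cA_N^{[0]}$ that is independent of everything else. We write $\cS_n=(S_n,\cA_n^{[0]})$ for all that server $n$ holds. This setup serves one retrieval.

An honest user picks $\theta$ uniformly from $[K]$ and sends classical queries $Q_1^{[\theta]},\ldots,Q_N^{[\theta]}$ from finite alphabets. The index and the queries are independent of the messages and the storage. An honest server $n$ applies to $\cS_n$ a channel selected by its query, and returns a system $\cA_n$ of fixed dimension $2^{D_n}$. The $D_n$ need not be equal. A scheme is \emph{classical} if there is no shared quantum state and the answers are classical. The rate is
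\begin{align}
R=\frac{L}{D_1+\cdots+D_N}.
\end{align}

The servers in a set $\cU$, $|\cU|\leq U$, do not respond. The Byzantine servers, a set $\cB$ with $|\cB|\leq B$, pool $\cS_\cB$ and $Q_\cB$ and apply any channel to produce answers of the prescribed dimensions. The user obtains $\hat W$ by a measurement that depends on $\theta$, $Q_{[N]}$ and $\cU$. For all such sets and all Byzantine strategies, an \emph{$\epsilon$-scheme} satisfies
\begin{align}
I(W_{[K]};S_\cX)&=0, && |\cX|\leq X,\label{req:x}\\
I(\theta;Q_\cT)&=0, && |\cT|\leq T,\label{req:t}\\
\mathbb P(\hat W\neq W_k\mid\theta=k)&\leq\epsilon, && k\in[K],\label{req:c}\\
I(W_{[K]},\theta;Q_{\cE_1},\cA_{\cE_2})&=0, && |\cE_1|,|\cE_2|\leq E,\label{req:e}
\end{align}
where $I$ denotes (quantum) mutual information. In \eqref{req:e}, a \emph{static} eavesdropper has $\cE_1=\cE_2$, and a \emph{dynamic} one has no such restriction.

The last requirement is symmetric privacy against the alliance. Let $\xi$ be any tuple of queries for the servers outside $\cB$. Let $\rho_w^{\cB,\xi}$ be the joint state of $\cS_\cB$ and the answers of all those servers to $\xi$, given $W_{[K]}=w$. For every $\cB$ with $|\cB|\leq B$ and every $\xi$, there must be an index $k=k(\cB,\xi)$ such that
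\begin{align}
\tfrac12\big\|\rho_w^{\cB,\xi}-\rho_{w'}^{\cB,\xi}\big\|_1\leq\epsilon\qquad\text{whenever } w_k=w'_k.\label{req:s}
\end{align}

The \emph{zero-error capacity} is the supremum of the rates of $0$-schemes. The \emph{vanishing-error capacity} is the supremum of the limiting rates of sequences of $\epsilon$-schemes with $\epsilon\to0$ and $L\to\infty$. The supremum of the empty set is $0$.

\begin{remark}
If $\epsilon=0$ and $\xi$ is honest, correctness forces $k=\theta$. Thus \eqref{req:s} implies the symmetric privacy required in \cite{source}. All our schemes satisfy \eqref{req:s} with zero leakage. Allowing leakage $\epsilon$ only makes the converse stronger.
\end{remark}

\section{Main Results}
Let $g=1$ for classical schemes and $g=2$ for quantum schemes. Let $e=U+2B$ for the zero-error capacity and $e=U+B$ for the vanishing-error capacity. We write $C$ for any of the four resulting capacities, and define
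\begin{align}
M=\begin{cases}
T,&E=0,\\
\max\{T,E+B-1\},&E\geq1,\text{ static},\\
\max\{T,E+B\},&E\geq1,\text{ dynamic},
\end{cases}
\qquad m=M+B+2e,\qquad \ell=\Big\lceil\frac{N-m}{2}\Big\rceil.
\end{align}

\begin{theorem}\label{thm:main}
Let $K\geq2$ and $T,B\geq1$. If $N\leq m$, then $C=0$. If $N>m$ and $2X+M<N+B$, then
\begin{align}
C=\frac{g\,\ell}{m+2\ell-1}=\begin{cases}
\dfrac g2\cdot\dfrac{N-m+1}{N},&N-m\text{ odd},\\[2ex]
\dfrac g2\cdot\dfrac{N-m}{N-1},&N-m\text{ even}.
\end{cases}\label{eq:cap}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:largeX}
Let $K\geq2$ and $T,B\geq1$. If $N>m$ and $2X+M\geq N+B$, then
\begin{align}
g\,\frac{(N-X-M-e)^+}{N}\leq C\leq g\,\frac{(N-X-M-e)^+}{N}+\frac gK.
\end{align}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} covers every $X\leq B$, and in particular the case without a storage security requirement. For such $X$, the capacity is positive exactly when $N>M+5B+2U$ at zero error, and exactly when $N>M+3B+2U$ at vanishing error.
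\end{remark}

\begin{remark}
In \cite{source}, a comparison of achievable rates suggested that a dynamic eavesdropper does more harm than a static one. Under \eqref{req:s}, this holds for the capacities. The expression in \eqref{eq:cap} is strictly decreasing in $m$. Hence, if $E\geq1$, $T<E+B$, $2X+E<N$ and the static capacity is positive, then the dynamic capacity is strictly smaller.
\end{remark}

\begin{remark}
Let $N=20$, $X=T=E=2$ and $B=U=1$. The zero-error quantum capacity is $3/5$ for a static eavesdropper and $10/19$ for a dynamic one. The dynamic rate in \cite{source} is $1/2$, and that in \cite{bspir} is $3/5$, both for honest queries only. By our converse, no scheme of the latter rate withstands a cheating user.
\end{remark}

\begin{remark}
The scheme is meant to establish the capacity and is not practical. Its field size, query length and storage per message symbol do not grow with $L$, but they are very large functions of $N$ and $K$. The theorems make no claim for $B=0$, for variable-length answers, or for several rounds.
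\end{remark}

\section{Preliminaries}
Matrices are written as $\mathtt A$ and column vectors as $\bm a$. A vector of length $gN$ consists of $N$ blocks of length $g$, one for each server. The same convention applies to a matrix with $gN$ rows or $gN$ columns. We write $D_\cG=\sum_{n\in\cG}D_n$.

\subsection{Quantum Information Theory}
Besides data processing and Fano's inequality \cite{nc}, we use two standard bounds. First, for a classical variable $W$ and any further system $\cV$ of the scheme,
\begin{align}
I(W;\cV,\cA_\cG)\leq I(W;\cV)+gD_\cG.\label{eq:dim}
\end{align}
Second, let $W$ take $2^L$ values, and let the joint state of $W$ and $\cV$ be within trace distance $\epsilon$ of the product of its marginals. The continuity of conditional entropy \cite{winter} gives
\begin{align}
I(W;\cV)\leq2\epsilon L+2.\label{eq:afw}
\end{align}

\subsection{$N$-Sum Box Abstraction}
The next lemma puts classical transmission and a standard instance of the $N$-sum box \cite{nsumbox,lujafar} in a common form.

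\begin{lemma}\label{lem:box}
Let $q\geq N$ be prime, and let $\bm x_n\in\F_q^g$ be a function of $(S_n,Q_n)$ for each $n$. There is an $N\times gN$ matrix $\mathtt G$, in which the columns of any $\nu$ servers have rank $\min\{g\nu,N\}$, such that answers of dimension $q$ suffice for the user to obtain $\mathtt G(\bm x+\bm\Delta)$. The error $\bm\Delta$ is supported on $\cU\cup\cB$. Given $(S_\cB,Q_\cB)$, it is independent of all other variables of the dealer and the user. The same holds jointly for several parallel uses.
\end{lemma}

\begin{proof}
The user replaces each missing answer by a maximally mixed one. For $g=1$, server $n$ sends $\bm x_n$ and $\mathtt G$ is the identity.

For $g=2$, let $\mathcal K$ be an $[N,\lfloor N/2\rfloor]$ Reed--Solomon code. The servers share $|\psi\rangle\propto\sum_{\bm c\in\mathcal K}|\bm c\rangle$. Server $n$, with $\bm x_n=(x'_n,x''_n)$, applies the Pauli operator $\mathsf X(x'_n)\mathsf Z(x''_n)$ to its qudit and sends it. Up to a phase, the resulting state depends only on $\bm x'$ modulo $\mathcal K$ and $\bm x''$ modulo $\mathcal K^\perp$. These $q^N$ states form an orthonormal basis, in which the user measures. So $\mathtt G$ is the direct sum of generator matrices of $\mathcal K^\perp$ and $\mathcal K$. Both codes are MDS, which gives the ranks.

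The faults act as a channel on the qudits of $\cU\cup\cB$ that depends only on $(S_\cB,Q_\cB)$. Its Kraus operators are linear combinations of Pauli operators on those qudits. If it were applied to $|\psi\rangle$ alone, the outcome would therefore be $\mathtt G\bm\Delta'$ with $\bm\Delta'$ supported on $\cU\cup\cB$. The Pauli operators of the servers outside $\cB$ commute with this channel, since it is completely depolarizing on $\cU$, and they only shift the outcome. Obtain $\bm\Delta$ from $\bm\Delta'$ by subtracting $\bm x_n$ in each block $n\in\cB$. The argument is unchanged for parallel uses.
\end{proof}

\subsection{Combinatorial Tools}
Two vertices of a hypergraph are \emph{adjacent} if some hyperedge contains both.

\begin{theorem}[Otto \cite{otto}]\label{thm:otto}
For every finite hypergraph and every $r$, there are a finite hypergraph, called a cover, and a map $\pi$ from its vertices to those of the given hypergraph, with the following properties.
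\begin{enumerate}
\item $\pi$ maps each hyperedge bijectively onto a hyperedge, and every hyperedge of the given hypergraph is such an image.
\item If $\omega$ is a hyperedge of the cover and $h$ is a hyperedge of the given hypergraph, then some hyperedge $\omega'$ has $\pi(\omega')=h$ and $\pi(\omega\cap\omega')=\pi(\omega)\cap h$.
\item In the adjacency graph of the cover, every cycle of length between $4$ and $r$ has a chord.
\end{enumerate}
\end{theorem}

We also use three classical theorems.
\begin{itemize}
\item \emph{Dirac} \cite{dirac}: A finite chordal graph that is not complete has two non-adjacent simplicial vertices, i.e., vertices whose neighborhoods are cliques.
\item \emph{Tverberg} \cite{tverberg}: Any $(K-1)(t+1)+1$ or more points in $\mathbb R^t$ can be partitioned into $K$ sets whose convex hulls have a common point.
\item \emph{Rado} \cite{rado}, in its defect form \cite{perfect}: For subspaces $\mathcal L_1,\ldots,\mathcal L_t$ of a finite-dimensional vector space, the largest rank of $t$ vectors $\bm v_i\in\mathcal L_i$ is $\min_{\mathcal I\subseteq[t]}\big(\dim\sum_{i\in\mathcal I}\mathcal L_i+t-|\mathcal I|\big)$.
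\end{itemize}

\section{Achievable Scheme for a Cheating User}\label{sec:scheme}

\subsection{Parameters for the Two Regimes}
Let $H=\max\{X,B\}$. We achieve the rate $g(d-e)/N$ for any integer $d>e$ such that
\begin{align}
N\geq M+B+2d-1,\qquad N\geq H+M+d.\label{eq:cond}
\end{align}
This gives both lower bounds.

\emph{Regime 1: $2X+M<N+B$.} Use only $m+2\ell-1$ servers, leaving at most one server with no storage, query or answer, and take $d=e+\ell$. The first condition holds with equality. The second becomes $H<B+e+\ell$. It holds because $B+e+\ell=\lceil(N-M+B)/2\rceil$ for the original $N$.

\emph{Regime 2: $2X+M\geq N+B$.} Here $H=X$. Take $d=N-X-M$, which satisfies \eqref{eq:cond}. If $d\leq e$, there is nothing to achieve.

Until the converse, $N$ denotes the number of servers in use. Note that $d\geq2$ and $N\geq2d+1$. Define
\begin{align}
\mu=N-B-2d+1\geq M,\qquad\text{so that}\qquad N-B=\mu+2d-1.\label{eq:mu}
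\end{align}

\subsection{Labels and Decoding Matrices}
Each server $n$ has a finite set $V_n$ of \emph{labels}, and these sets are disjoint. A \emph{word} is a set $\sigma=\{\sigma_1,\ldots,\sigma_N\}$ with $\sigma_n\in V_n$. A member of a family of words is a \emph{leaf} if at most $\mu$ of its labels occur in other members.

\begin{lemma}\label{lem:labels}
There are label sets, a set of words $\cC$ partitioned into $\cC_1,\ldots,\cC_K$, and a distribution $P_k$ on each $\cC_k$, with the following properties.
\begin{enumerate}
\item[(a)] For each set $\cF$ of $\mu$ servers, the law of $\sigma_\cF$ under $P_k$ does not depend on $k$.
\item[(b)] Every family $\Sigma\subseteq\cC$ with $2\leq|\Sigma|\leq8N$ has at least two leaves.
\end{enumerate}
\end{lemma}

By (b), two distinct words of $\cC$ share at most $\mu$ labels.

\begin{definition}
A \emph{pattern} $(\cB,b)$ consists of a set $\cB$ of exactly $B$ servers and a set $b$ containing one label of each server outside $\cB$. It \emph{opens} $k$ if some $\sigma\in\cC_k$ has $\sigma_n\notin b$ for fewer than $d$ servers $n\notin\cB$.
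\end{definition}

Let $\mathtt T_{\sigma,k}$ be the $gd\times g(d-e)$ matrix that equals $\big[\begin{smallmatrix}\mathtt I\\0\end{smallmatrix}\big]$ if $\sigma\in\cC_k$ and is zero otherwise. The next lemma is the core of the construction.

\begin{lemma}\label{lem:coeff}
For every sufficiently large prime $q$, there are $gd\times N$ matrices $\mathtt R_\sigma$ over $\F_q$, $\sigma\in\cC$, such that the matrices $\mathtt H_\sigma=\mathtt R_\sigma\mathtt G$ have the following properties.
\begin{enumerate}
\item[(a)] The columns of any $d$ servers in $\mathtt H_\sigma$ form an invertible matrix. So do the columns of any $e$ servers in its last $ge$ rows.
\item[(b)] Suppose that the pattern $(\cB,b)$ does not open $k$. For each $\sigma\in\cC$, there is a random $gN\times g(d-e)$ matrix $\mathtt Y$ such that $\mathtt H_\sigma\mathtt Y=\mathtt T_{\sigma,k}$, and $\mathtt Y_n=0$ whenever $n\in\cB$ or $\sigma_n\in b$. For every set $\cF$ of servers, the law of $\mathtt Y_\cF$ depends on $\sigma$ only through $\sigma_\cF$.
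\end{enumerate}
\end{lemma}

Both lemmas are proved in Section~\ref{sec:proofs}. The objects that they provide are fixed and public.

\subsection{Storage}
Each message is a vector $\bm W_k\in\F_q^{g(d-e)}$. The dealer splits it into pieces,
\begin{align}
\bm W_k=\sum_u\bm W_{k,u},
\end{align}
where $u$ ranges over all sets $\cX$ of $H$ servers and all patterns $(\cB,b)$ that do not open $k$. The pieces are uniform subject to their sum, independently for each $k$. For each set $\cB$ of $B$ servers, the dealer also draws an independent uniform mask $\bm Z_\cB\in\F_q^{g(N-B-d)}$.

Server $n$ stores $\bm W_{k,\cX}$ if $n\notin\cX$. It stores $\bm W_{k,(\cB,b)}$ and $\bm Z_\cB$ if $n\notin\cB$.

\subsection{Queries and Answers}
The user draws $\sigma$ from $P_\theta$. Given $\sigma$, it draws the following matrices independently.
\begin{itemize}
\item For each piece with $u=(\cB,b)$, the matrix $\mathtt Y^{k,u}$ is drawn as in Lemma~\ref{lem:coeff}(b).
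\item For each piece with $u=\cX$, the matrix $\mathtt Y^{k,u}$ is uniform among the solutions of $\mathtt H_\sigma\mathtt Y=\mathtt T_{\sigma,k}$ that vanish on $\cX$.
\item For each mask, the columns of $\mathtt Y^\cB$ form a uniformly random ordered basis of the space of vectors in $\ker\mathtt H_\sigma$ that vanish on $\cB$.
\end{itemize}
By Lemma~\ref{lem:coeff}(a), these solutions exist, and the last space has dimension $g(N-B-d)$. The query $Q_n$ consists of $\sigma_n$ and the $n$th block of every matrix. A server treats any string not of this format as a fixed default query.

Server $n$ computes
\begin{align}
\bm x_n=\sum_{k,u}\mathtt Y_n^{k,u}\bm W_{k,u}+\sum_\cB\mathtt Y_n^\cB\bm Z_\cB\label{eq:answer}
\end{align}
and transmits it as in Lemma~\ref{lem:box}. The sums range over what the server stores, with one exception: \emph{it omits every piece $\bm W_{k,(\cB,b)}$ for which $b$ contains the label it has received.}

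For honest queries, every omitted or unstored term has coefficient zero. Therefore,
\begin{align}
\mathtt H_\sigma\bm x=\sum_k\mathtt T_{\sigma,k}\sum_u\bm W_{k,u}=\begin{bmatrix}\bm W_\theta\\ \bm 0_{ge}\end{bmatrix}.\label{eq:decode}
\end{align}

\section{Decoding the Byzantine Errors}
The user multiplies its outcome by $\mathtt R_\sigma$ and obtains $\mathtt H_\sigma\bm x+\mathtt H_\sigma\bm\Delta$. By \eqref{eq:decode}, the last $ge$ entries depend only on $\bm\Delta$. We call them the syndrome.

\emph{Zero error, $e=U+2B$.} Two errors, each supported on $\cU$ and at most $B$ further servers, differ on at most $e$ servers. By Lemma~\ref{lem:coeff}(a), they are equal if their syndromes are equal. Thus the user finds $\bm\Delta$, and then $\bm W_\theta$. The rate is $g(d-e)/N$.

\emph{Vanishing error, $e=U+B$.} We use the algebraic manipulation detection code of \cite{amd}. Over a finite field $\F$ whose characteristic does not divide $t+2$, it encodes $w\in\F^t$ as $(w,r,r^{t+2}+\sum_{i=1}^tw_ir^i)$ with $r$ uniform. For any fixed $w$ and any fixed offset, the shifted codeword is a valid encoding of a different message with probability at most $(t+1)/|\F|$.

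Let $\F$ be the extension of $\F_q$ of degree $tg(d-e)$. The dealer encodes each message with its own $r$ and stores the codewords in $t(t+2)$ copies of the scheme. The copies use the same queries, and independent storage randomness and entanglement.

For each set $\cB'$ of $B$ servers, the user fixes a set of $e$ servers containing $\cU\cup\cB'$. In each copy, it finds the unique error on that set with the observed syndrome, and subtracts its effect. This yields the desired codeword plus an offset determined by $\sigma$ and the errors. The offset is zero if $\cB'\supseteq\cB$. The Byzantine storage is independent of the codewords (Lemma~\ref{lem:xt} below), so by Lemma~\ref{lem:box} every offset is independent of them too. The user outputs the message of any valid candidate, and errs with probability at most $\binom NB(t+1)/|\F|$. As $t\to\infty$ with $q\nmid t+2$, this probability tends to $0$ and the rate tends to $g(d-e)/N$.

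\section{Proofs}\label{sec:proofs}

\subsection{Construction of the Labels}
\begin{proof}[Proof of Lemma~\ref{lem:labels}]
Call the $J=\binom N\mu$ sets of $\mu$ servers \emph{colors}. Take $2JK$ vertices of each color, and let the hyperedges be all sets with one vertex of each color. Apply Theorem~\ref{thm:otto} with $r=8NJ$. Call the vertices of the cover \emph{atoms}, color them through $\pi$, and let $\Omega$ be its set of hyperedges. Each $\omega\in\Omega$ has one atom of each color, so atoms of the same color are never adjacent.

The word of $\omega$ gives server $n$ the label consisting of $n$ and those atoms of $\omega$ whose color does not contain $n$. Since $\mu<N$, the word determines $\omega$. Let $\cC$ be the set of these words, and let $V_n$ consist of their $n$th labels and one spare label.

(a) A \emph{facet} is a hyperedge with one atom removed. By property 2 of the cover, each facet lies in at least $2JK$ hyperedges. Each hyperedge has $J$ facets, so the number $t$ of facets satisfies
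\begin{align}
|\Omega|\geq2Kt\geq(K-1)(t+1)+1.
\end{align}
Map each $\omega$ to the indicator vector in $\mathbb R^t$ of its facets. Tverberg's theorem gives a partition into $K$ classes, with a distribution $P_k$ on each, under which the probability of containing any given facet does not depend on $k$. The labels of the servers in $\cF$ are determined by the facet that lacks the color $\cF$. This proves (a).

(b) The hyperedges of $\Sigma$ cover at most $r$ atoms, so the adjacency graph induced on those atoms is chordal. It contains two atoms of the same color, so it is not complete. By Dirac's theorem, it has two non-adjacent simplicial atoms. A simplicial atom lies in only one member of $\Sigma$, since otherwise it would have two distinct neighbors of the same color. The two atoms lie in different members because they are not adjacent. Finally, if an atom of color $\cF$ lies in only one member, then that member's labels at all servers outside $\cF$ occur in no other member. Hence both members are leaves.
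\end{proof}

By repeatedly removing a leaf, we can order any family of at most $8N$ words, starting from any prescribed member, so that each word shares at most $\mu$ labels with the union of the earlier ones. We call such an order \emph{good}.

\subsection{Construction of the Matrices and Coefficients}
Fix a set $\cB$ of $B$ servers, and let $V$ be the set of labels of the other servers. In this subsection, we drop the labels of $\cB$ from every word. Each word then has $\mu+2d-1$ labels by \eqref{eq:mu}. Leaves remain leaves, and good orders remain good.

For a matrix $\mathtt A$ with $gN$ columns, let $\mathtt A[\sigma]$ be the matrix with $g$ columns for each label in $V$ that has the block of server $n$ at the label $\sigma_n$, for $n\notin\cB$, and zeros elsewhere. For $S\subseteq V$ and $\Sigma\subseteq\cC$, stack the matrices $\mathtt G[\sigma]$, $\sigma\in\Sigma$, and delete the columns of $S$. Let $r_S(\Sigma)$ be the rank of the result, and put
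\begin{align}
f_S(\Sigma)=r_S(\Sigma)-gd|\Sigma|.
\end{align}
Order $\Sigma$ in any way, and let $\nu_i$ count the labels of the $i$th word that are neither in $S$ nor in an earlier word. The earlier rows vanish on these labels, so Lemma~\ref{lem:box} gives
\begin{align}
r_S(\Sigma)\geq\sum_i\min\{g\nu_i,N\}.\label{eq:tri}
\end{align}

Among the families of at most $8N$ words that minimize $f_S$, choose one of smallest size and call it $\cl(S)$. Since $f_S(\emptyset)=0$, either $\cl(S)$ is empty or $f_S(\cl(S))<0$. In a good order, each word has at least $2d-1\geq d+1$ labels that are in no earlier word. As $N>gd$, \eqref{eq:tri} gives $r_\emptyset(\Sigma)\geq(gd+1)|\Sigma|$ for $|\Sigma|\leq8N$. Hence $f_S(\Sigma)\geq|\Sigma|-g|S|$, and
\begin{align}
|\cl(S)|\leq4N\qquad\text{whenever }|S|\leq2N.\label{eq:small}
\end{align}

\begin{lemma}\label{lem:tight}
For every pattern $(\cB,b)$, the family $\cl(b)$ is either empty or a single word with fewer than $d$ labels outside $b$.
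\end{lemma}

\begin{proof}
Let $\Sigma=\cl(b)$ have $j\geq1$ members, so that $f_b(\Sigma)<0$. Call a label of a member \emph{free} if it lies neither in $b$ nor in another member. Removing a member with $d$ or more free labels would lower $r_b$ by at least $gd$, and so would not increase $f_b$. By the choice of $\Sigma$, each member therefore has at most $d-1$ free labels. This settles $j=1$.

If $j=2$, the two words differ at $2d-1$ or more servers. At each of these, at least one of their two labels is outside $b$. This gives more than $2(d-1)$ free labels, a contradiction.

Let $j\geq3$. We derive a contradiction in each of two cases.

\emph{Case 1: $N-gd\geq d$.} This includes all classical schemes. Let $r_0=\min\{g(N-B),N\}$ be the rank of $\mathtt G$ on the servers outside $\cB$. A good order and \eqref{eq:tri} give
\begin{align}
r_\emptyset(\Sigma)\geq r_0+(j-1)\min\{g(2d-1),N\}.
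\end{align}
The difference $r_\emptyset(\Sigma)-r_b(\Sigma)$ is the dimension of the space of vectors in the row span that are supported on $b$. Consider the map that adds up, for each server, the blocks at all of its labels. It sends the row span into a space of dimension $r_0$. It is injective on vectors supported on $b$, because $b$ has one label per server. So the difference is at most $r_0$. Since $j\geq3$ and $d\geq2$,
\begin{align}
f_b(\Sigma)\geq(j-1)\min\{g(d-1),N-gd\}-gd\geq0,
\end{align}
a contradiction.

\emph{Case 2: $g=2$ and $N-2d<d$.} Put $\kappa=N-2d=\mu+B-1$. Since $B\geq1$, we have $\mu\leq\kappa<d$. Choose a good order whose first and last members are leaves of $\Sigma$. A leaf has at least $2d-1$ labels that lie in no other member, and at least $d$ of them must be in $b$. Write the number of labels of $b$ that first appear in the $i$th word as $d+a_i$ for $i\in\{1,j\}$, and as $a_i$ otherwise. Then $a_i\geq0$ and $\sum_ia_i\leq|b|-2d=\mu-1$. With $a=a_j$, the numbers $\nu_i$ in \eqref{eq:tri}, for $S=b$, satisfy
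\begin{align}
\nu_1-d&=\mu-1-a_1\geq a,\\
\nu_i-d&\geq d-1-a_i\geq\mu-a_i\geq a+1,\qquad 1<i<j,\\
\nu_j-d&\geq-(a+1).
\end{align}
Therefore,
\begin{align}
f_b(\Sigma)\geq\sum_i\min\{2(\nu_i-d),\kappa\}\geq\min\{2a,\mu\}+\min\{2a+2,\mu\}-2(a+1).
\end{align}
If $a\geq1$, both minima are at least $a+1$, because $a+1\leq\mu$. If $a=0$ and $\mu\geq2$, the right side is $0$. Either way, $f_b(\Sigma)\geq0$, a contradiction. There remains $\mu=1$, where all $a_i$ are zero. Then $\nu_{j-1}\geq2d-1$, and at most one of the labels counted by $\nu_{j-1}$ lies in the last word. So the $(j-1)$th word has at least $2d-2\geq d$ free labels, again a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coeff}]
\emph{Step 1: Generic matrices.} Let $\mathtt H_S(\Sigma)$ be the stack of the matrices $\mathtt H_\sigma[\sigma]$, $\sigma\in\Sigma$, with the columns of $S$ deleted. Each row of $\mathtt H_\sigma[\sigma]$ can be chosen freely in the row space of $\mathtt G[\sigma]$. By Rado's theorem, the largest possible rank of $\mathtt H_S(\Sigma)$ is
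\begin{align}
\min_{\Sigma'\subseteq\Sigma}\big(r_S(\Sigma')+gd|\Sigma\setminus\Sigma'|\big).
\end{align}
This rank is attained whenever a certain minor, which is a nonzero polynomial in the entries of the $\mathtt R_\sigma$, does not vanish. The determinants in (a) are also nonzero polynomials, because $gd\leq N$ and so the columns of any $d$ servers in $\mathtt G$ are independent.

Take the product of all these polynomials, over all $\cB$, $S$ and $\Sigma$. Its degree is bounded independently of $q$. For large $q$, we can thus fix matrices $\mathtt R_\sigma$ at which it does not vanish. Then (a) holds, and for all $\cB$, $S$ and $\Sigma$,
\begin{align}
\dim\big(\text{left kernel of }\mathtt H_S(\Sigma)\big)=-\min_{\Sigma'\subseteq\Sigma}f_S(\Sigma').\label{eq:ker}
\end{align}

\emph{Step 2: Local solutions.} Fix a pattern $(\cB,b)$ that does not open $k$. An \emph{assignment} $y$ on $S\subseteq V$ gives each label in $S$ a $g\times g(d-e)$ matrix. Each word $\sigma\in\cC$ imposes the equation
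\begin{align}
\sum_{n\notin\cB}\mathtt H_{\sigma,n}\,y(\sigma_n)=\mathtt T_{\sigma,k},\label{eq:system}
\end{align}
where $\mathtt H_{\sigma,n}$ is the $n$th column block of $\mathtt H_\sigma$. The whole system need not be solvable. For $|S|\leq2N$, let $\mathcal P(S)$ be the affine space, possibly empty, of assignments on $S$ that extend to a solution on $V$ of the equations of $\cl(S)$.

We claim that each $y\in\mathcal P(S)$ extends to a solution of the equations of any family $\Sigma$ of at most $4N$ words. By \eqref{eq:small}, the family $\Sigma\cup\cl(S)$ has at most $8N$ words. By \eqref{eq:ker} and the definition of $\cl(S)$, the left kernels of $\mathtt H_S(\Sigma\cup\cl(S))$ and $\mathtt H_S(\cl(S))$ have equal dimensions. The second, padded with zeros, lies in the first, so they coincide. A linear system is solvable exactly when its left kernel annihilates its right side. Applying this after substituting $y$ on $S$ proves the claim.

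Let $S\subseteq S'$ with $|S'|\leq2N$. The claim for $S'$ and $\Sigma=\cl(S)$ shows that restriction maps $\mathcal P(S')$ into $\mathcal P(S)$. The claim for $S$ and $\Sigma=\cl(S')$ shows that this map is onto.

\emph{Step 3: Sampling.} The pattern does not open $k$, so Lemma~\ref{lem:tight} shows that $\cl(b)$ contains no word of $\cC_k$. Its equations are therefore homogeneous, and the zero assignment lies in $\mathcal P(b)$. For $S\supseteq b$, let $\mathcal P_0(S)$ consist of the members of $\mathcal P(S)$ that vanish on $b$. By Step 2, these affine spaces are nonempty, and the restriction maps between them are onto.

Given $\sigma$, draw $y$ uniformly from $\mathcal P_0(b\cup\sigma)$. Set $\mathtt Y_n=y(\sigma_n)$ for $n\notin\cB$, and $\mathtt Y_n=0$ for $n\in\cB$. The required blocks vanish. The claim with $\Sigma=\{\sigma\}$ gives \eqref{eq:system}, that is, $\mathtt H_\sigma\mathtt Y=\mathtt T_{\sigma,k}$. An affine surjection preserves the uniform distribution. Hence the restriction of $y$ to $b\cup\sigma_\cF$ is uniform on $\mathcal P_0(b\cup\sigma_\cF)$, which depends on $\sigma$ only through $\sigma_\cF$.
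\end{proof}

\subsection{Security and Privacy}
The next three proofs hold for each fixed value of the stored vectors. They therefore also cover the encoded, repeated scheme used for vanishing error.

\begin{lemma}\label{lem:xt}
The storage of any $H$ servers is independent of the messages. The queries of any $M$ servers are independent of $\theta$. In particular, \eqref{req:x} and \eqref{req:t} hold.
\end{lemma}

\begin{proof}
A set $\cX$ of $H$ servers lacks the piece $\bm W_{k,\cX}$ of every message, so the pieces that it holds are uniform and independent.

Let $|\cF|=M$. The law of $\sigma_\cF$ does not depend on $\theta$, by Lemma~\ref{lem:labels}(a) and $M\leq\mu$. The matrices are independent given $\sigma$. It thus suffices to show that, for each of them, the law of its blocks on $\cF$ depends only on $\sigma_\cF$.

For $u=(\cB,b)$, this is Lemma~\ref{lem:coeff}(b). For $u=\cX$, at least $d$ servers lie outside $\cF\cup\cX$ by \eqref{eq:cond}. Lemma~\ref{lem:coeff}(a) then shows that the blocks on $\cF\setminus\cX$ are uniform. In the same way, the column space of $\mathtt Y^\cB$ projects onto the coordinates of $\cF\setminus\cB$. Its basis is uniform, so the stacked blocks on $\cF\setminus\cB$ are uniform among the matrices of full row rank. All remaining blocks are zero.
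\end{proof}

\begin{lemma}
The scheme satisfies \eqref{req:s} with zero leakage.
\end{lemma}

\begin{proof}
Enlarging $\cB$ only helps the alliance, so let $|\cB|=B$. Let $b$ be the set of labels that $\xi$ sends to the other servers. Two words that each miss $b$ at fewer than $d$ of those servers agree at $N-B-2(d-1)=\mu+1$ or more servers, and so are equal. Thus $(\cB,b)$ opens at most one index.

For every index $k$ that it does not open, there is a piece $\bm W_{k,(\cB,b)}$. No server in $\cB$ stores this piece, and every other server omits it from \eqref{eq:answer}, whatever coefficients it receives. The remaining pieces of $\bm W_k$ are uniform and independent for every value of $\bm W_k$. Hence the joint law of $S_\cB$ and $(\bm x_n)_{n\notin\cB}$ depends on at most one message. The state $\rho_w^{\cB,\xi}$ is obtained from these variables by a fixed channel.
\end{proof}

\begin{remark}
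The scheme also resists a user who first reads $\cS_\cB$ and then queries the other servers adaptively, once each. At any moment, complete the labels sent so far by spare labels. If the resulting pattern does not open $k$, its piece of $\bm W_k$ has not been used, so all pieces of $\bm W_k$ used so far can be simulated by fresh uniform vectors. An index that is opened stays opened, and the final pattern opens at most one. The simulation therefore needs at most one message.
\end{remark}

\begin{lemma}
The scheme satisfies \eqref{req:e} for every Byzantine strategy.
\end{lemma}

\begin{proof}
Let $E\geq1$, so that $E\leq M$. Honest behavior is one Byzantine strategy, so we may assume $|\cB|=B$. Put $\cF=\cE_1\cup\cB$ if $\cE_2$ meets $\cB$, and $\cF=\cE_1$ otherwise. For both kinds of eavesdropper, $|\cF|\leq M$. Operations on untapped systems do not change the state of the tapped ones. So the eavesdropper's view is obtained by a fixed channel from $Q_\cF$, $S_\cB$ and $(\bm x_n)_{n\in\cE_2\setminus\cB}$.

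The mask $\bm Z_\cB$ is not part of $S_\cB$, and the blocks of $\mathtt Y^\cB$ on $\cE_2\setminus\cB$ have full row rank. Hence $(\bm x_n)_{n\in\cE_2\setminus\cB}$ is uniform given the messages, $\theta$, all queries and $S_\cB$. By Lemma~\ref{lem:xt}, and since the user's variables are independent of the dealer's, $(Q_\cF,S_\cB)$ is independent of $(W_{[K]},\theta)$.
\end{proof}

This completes the achievability proofs.

\subsection{Converse}
Now let $N$ be the original number of servers. Consider any $\epsilon$-scheme, with $\epsilon=0$ if $e=U+2B$. Number the servers so that $D_1\geq\cdots\geq D_N$, and put $D_n=0$ for $n>N$. For $\epsilon<1/2$, correctness implies $D_1>0$. All sets of servers below are understood to be intersected with $[N]$. Let $\cT=\{1,\ldots,M\}$.

The first lemma turns the relaying attack described in \cite{source} into a constraint on every scheme.

\begin{lemma}\label{lem:relay}
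The law of $Q_\cT^{[k]}$ does not depend on $k$.
\end{lemma}

\begin{proof}
If $M=T$, this is \eqref{req:t}. Otherwise $E\geq1$. Let $\cB=\{1,\ldots,B\}\subseteq\cT$. For a dynamic eavesdropper, take $\cE_1=\cT\setminus\cB$ and $\cE_2=\{1\}$. For a static one, take $\cE_1=\cE_2=\{1\}\cup(\cT\setminus\cB)$. These sets have size at most $E$. Fix a tuple $\xi_\cT$, and let server $1$ send one of two orthogonal states according to whether $Q_\cB=\xi_\cB$. The eavesdropper can then tell whether $Q_\cT=\xi_\cT$. By \eqref{req:e}, the probability of this event does not depend on $\theta$.
\end{proof}

\begin{lemma}\label{lem:erase}
For every set $\cD$ of at most $e$ servers, $W_k$ can be decoded with error probability at most $\epsilon$ from $Q_{[N]}^{[k]}$ and the honest answers outside $\cD$.
\end{lemma}

\begin{proof}
If $e=U+B$, split $\cD$ into unresponsive servers and Byzantine servers that send maximally mixed states. The user can prepare those states itself.

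If $e=U+2B$, split $\cD$ into $\cU$, $\cB_1$ and $\cB_2$, and let $\cR=[N]\setminus\cD$. Fix queries of positive probability, and let $\rho_w$ be the state of the honest answers given $W_k=w$. If $\cB_1$ sends maximally mixed states, the user receives a multiple of $\rho_w^{\cR\cB_2}\otimes\mathtt I^{\cB_1}$, and similarly for $\cB_2$. For $w\neq w'$, zero error requires
\begin{align}
0=\tr\big[(\rho_w^{\cR\cB_2}\otimes\mathtt I^{\cB_1})(\rho_{w'}^{\cR\cB_1}\otimes\mathtt I^{\cB_2})\big]=\tr\big[\rho_w^\cR\rho_{w'}^\cR\big].
\end{align}
So the states $\rho_w^\cR$ have orthogonal supports and can be distinguished perfectly.
\end{proof}

\begin{proof}[Converse for Theorem~\ref{thm:main}]
Let $\cB=\{M+1,\ldots,M+B\}$, and deal the remaining servers alternately into
\begin{align}
\cG_1=\{M+B+1,M+B+3,\ldots\},\qquad\cG_2=\{M+B+2,M+B+4,\ldots\}.
\end{align}
By Lemma~\ref{lem:relay}, we can draw $Q^{[1]}$ and $Q^{[2]}$ jointly so that they agree on $\cT$. Let $\xi$ equal $Q^{[1]}$ on $\cT\cup\cG_1$ and $Q^{[2]}$ on $\cT\cup\cG_2$. There is an $i\in\{1,2\}$ such that $k(\cB,\xi)\neq i$ with probability at least $1/2$.

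Let $\cD$ consist of the first $e$ servers of $\cG_{3-i}$, or all of them if there are fewer, and let $\cG=\cG_{3-i}\setminus\cD$. Conditioned on $k(\cB,\xi)\neq i$, the decoder of Lemma~\ref{lem:erase} for $W_i$ errs with probability at most $2\epsilon$. Fix a realization of the queries for which $k(\cB,\xi)\neq i$ and this error bound holds.

Consider the honest execution with the queries $Q^{[i]}$, and let $\cV=(\cS_\cB,\cA_{\cT\cup\cG_i})$. For each value of the messages, the state of $\cV$ is the same as under $\xi$. By \eqref{req:s} and averaging over the other messages, its states given any two values of $W_i$ are within trace distance $\epsilon$. So \eqref{eq:afw} applies to $W_i$ and $\cV$. The honest answers of $\cB$ can be generated from $\cS_\cB$. Fano's inequality and \eqref{eq:dim} thus give
\begin{align}
(1-2\epsilon)L-1\leq I(W_i;\cV,\cA_\cG)\leq2\epsilon L+2+gD_\cG.
\end{align}
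For either value of $i$, it follows that
\begin{align}
(1-4\epsilon)L-3\leq g(D_{m+1}+D_{m+3}+\cdots).\label{eq:conv}
\end{align}
If $\epsilon=0$, decoding and independence are exact, and the term $-3$ is absent.

If $N\leq m$, the right side is zero, so $C=0$. If $N>m$, summation by parts gives
\begin{align}
D_{m+1}+D_{m+3}+\cdots&=\sum_{j=m+1}^N(D_j-D_{j+1})\Big\lceil\frac{j-m}2\Big\rceil\\
&\leq\frac{\ell}{m+2\ell-1}\sum_{j=1}^Nj(D_j-D_{j+1})=\frac{\ell}{m+2\ell-1}\,D_{[N]}.
\end{align}
Indeed, $h=\lceil(j-m)/2\rceil$ satisfies $h\leq\ell$ and $j\geq m+2h-1$, and $h/(m+2h-1)$ increases with $h$. Together with \eqref{eq:conv}, this proves the bound for both capacities.
\end{proof}

\begin{proof}[Converse for Theorem~\ref{thm:largeX}]
Let $\cX$ be the $X$ servers after $\cT$, let $\cD$ be the next $e$, and let $\cG$ be the remaining $(N-X-M-e)^+$. Put $\cV=(\cS_\cX,\cA_\cT)$. Given all queries, the joint state of $W_{[K]}$ and $\cV$ depends only on $Q_\cT$, whose law is the same for every desired index by Lemma~\ref{lem:relay}. Lemma~\ref{lem:erase}, Fano's inequality and \eqref{eq:dim} give
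\begin{align}
(1-\epsilon)L-1\leq I(W_k;\cV\mid Q_\cT)+gD_\cG,\qquad k\in[K],\label{eq:conv2}
\end{align}
where the term $-1$ is absent if $\epsilon=0$. The independence of the messages, \eqref{req:x} and \eqref{eq:dim} give
\begin{align}
\sum_{k=1}^KI(W_k;\cV\mid Q_\cT)\leq I(W_{[K]};\cS_\cX,\cA_\cT\mid Q_\cT)\leq gD_\cT\leq gD_{[N]}.
\end{align}
The servers in $\cG$ have the smallest answers, so $D_\cG\leq\frac{|\cG|}ND_{[N]}$. Averaging \eqref{eq:conv2} over $k$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{qpir} S. Song and M. Hayashi. Capacity of quantum private information retrieval with multiple servers. \emph{IEEE Trans. Inf. Theory}, 67(1):452--463, 2021.
\bibitem{qtpir} S. Song and M. Hayashi. Capacity of quantum private information retrieval with colluding servers. \emph{IEEE Trans. Inf. Theory}, 67(8):5491--5508, 2021.
\bibitem{source} M. Nomeir, A. Aytekin, and S. Ulukus. Byzantine-eavesdropper alliance: How to achieve symmetric privacy in quantum $X$-secure $B$-Byzantine $E$-eavesdropped $U$-unresponsive $T$-colluding PIR? arXiv:2412.06728.
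\bibitem{gikm} Y. Gertner, Y. Ishai, E. Kushilevitz, and T. Malkin. Protecting data privacy in private information retrieval schemes. \emph{J. Comput. Syst. Sci.}, 60(3):592--629, 2000.
\bibitem{chor} B. Chor, E. Kushilevitz, O. Goldreich, and M. Sudan. Private information retrieval. \emph{J. ACM}, 45(6):965--981, 1998.
\bibitem{cpir} H. Sun and S. A. Jafar. The capacity of private information retrieval. \emph{IEEE Trans. Inf. Theory}, 63(7):4075--4088, 2017.
\bibitem{cspir} H. Sun and S. A. Jafar. The capacity of symmetric private information retrieval. \emph{IEEE Trans. Inf. Theory}, 65(1):322--329, 2019.
\bibitem{ws} Q. Wang and M. Skoglund. Secure symmetric private information retrieval from colluding databases with adversaries. arXiv:1707.02152.
\bibitem{banawan} K. Banawan and S. Ulukus. The capacity of private information retrieval from Byzantine and colluding databases. \emph{IEEE Trans. Inf. Theory}, 65(2):1206--1219, 2019.
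\bibitem{wss} Q. Wang, H. Sun, and M. Skoglund. The $\epsilon$-error capacity of symmetric PIR with Byzantine adversaries. arXiv:1809.03988.
\bibitem{csa} Z. Jia, H. Sun, and S. A. Jafar. Cross subspace alignment and the asymptotic capacity of $X$-secure $T$-private information retrieval. \emph{IEEE Trans. Inf. Theory}, 65(9):5783--5798, 2019.
\bibitem{nsumbox} M. Allaix, Y. Lu, Y. Yao, T. Pllaha, C. Hollanti, and S. A. Jafar. $N$-sum box: An abstraction for linear computation over many-to-one quantum networks. arXiv:2304.07561.
\bibitem{qeaves} A. Aytekin, M. Nomeir, S. Vithana, and S. Ulukus. Quantum symmetric private information retrieval with secure storage and eavesdroppers. arXiv:2308.10883.
\bibitem{qbyz} M. Nomeir, A. Aytekin, and S. Ulukus. Quantum $X$-secure $B$-Byzantine $T$-colluding private information retrieval. arXiv:2401.17252.
\bibitem{lujafar} Y. Lu and S. A. Jafar. Quantum $X$-secure $T$-private information retrieval from MDS coded storage with unresponsive and Byzantine servers. arXiv:2311.07829.
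\bibitem{bspir} M. Nomeir, A. Aytekin, and S. Ulukus. The asymptotic capacity of Byzantine symmetric private information retrieval and its consequences. arXiv:2501.17124.
\bibitem{aa} B. Applebaum and B. Arkis. On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate. In \emph{TCC}, 2018.
\bibitem{np} M. Naor and B. Pinkas. Distributed oblivious transfer. In \emph{ASIACRYPT}, 2000.
\bibitem{blundo} C. Blundo, P. D'Arco, A. De Santis, and D. R. Stinson. On unconditionally secure distributed oblivious transfer. \emph{J. Cryptology}, 20(3):323--373, 2007.
\bibitem{ghodosi} H. Ghodosi. Analysis of an unconditionally secure distributed oblivious transfer. \emph{J. Cryptology}, 26(1):75--79, 2013.
\bibitem{benarie} A. Ben Arie and T. Tassa. Distributed protocols for oblivious transfer and polynomial evaluation. Cryptology ePrint Archive, 2024/009.
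\bibitem{faf} B. Alon, E. Omri, and A. Paskin-Cherniavsky. MPC with friends and foes. In \emph{CRYPTO}, 2020.
\bibitem{isn} M. Ito, A. Saito, and T. Nishizeki. Secret sharing scheme realizing general access structure. In \emph{IEEE Globecom}, 1987.
\bibitem{otto} M. Otto. Highly acyclic groups, hypergraph covers, and the guarded fragment. \emph{J. ACM}, 59(1), 2012.
\bibitem{klv} E. Knill, R. Laflamme, and L. Viola. Theory of quantum error correction for general noise. \emph{Phys. Rev. Lett.}, 84:2525--2528, 2000.
\bibitem{bgmt} S. Benabbas, K. Georgiou, A. Magen, and M. Tulsiani. SDP gaps from pairwise independence. \emph{Theory of Computing}, 8:269--289, 2012.
\bibitem{nc} M. A. Nielsen and I. L. Chuang. \emph{Quantum Computation and Quantum Information}. Cambridge University Press, 2010.
\bibitem{winter} A. Winter. Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints. \emph{Commun. Math. Phys.}, 347:291--313, 2016.
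\bibitem{dirac} G. A. Dirac. On rigid circuit graphs. \emph{Abh. Math. Sem. Univ. Hamburg}, 25:71--76, 1961.
\bibitem{tverberg} H. Tverberg. A generalization of Radon's theorem. \emph{J. London Math. Soc.}, 41:123--128, 1966.
\bibitem{rado} R. Rado. A theorem on independence relations. \emph{Quart. J. Math.}, 13:83--89, 1942.
\bibitem{perfect} H. Perfect. Independence spaces and combinatorial problems. \emph{Proc. London Math. Soc.} (3), 19:17--30, 1969.
\bibitem{amd} R. Cramer, Y. Dodis, S. Fehr, C. Padr\'o, and D. Wichs. Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors. In \emph{EUROCRYPT}, 2008.
\end{thebibliography}
\end{document}
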